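\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}

\title{Error analysis for the single term estimator: a short algebraic proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal distribution for the single term estimator depends on infinitely many unknown parameters. In practice, those up to a level $m$ are estimated from $N$ samples, and the distribution is completed by a geometric tail. He and Zheng proved that the expected loss of computational efficiency is then $O(N^{-1}+2^{-m(p-1/2+2\eta)})$, where $p$ is the strong order and $\eta$ measures how fast the tail becomes geometric. Their proof rests on Taylor expansions and uniform bounds for the second derivatives of an implicitly defined distribution. In this article, we prove the same theorem under the same assumptions from two algebraic identities. One bounds the loss by a weighted sum of squares. The other shows that the error in the normalizing parameter is a weighted average of explicit residuals. The proof uses no derivatives and treats estimation and truncation together.
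\end{abstract}

\textbf{Keywords:} single term estimator, randomized unbiased estimation, efficiency loss, chi-square distance, sample allocation

\textbf{AMS subject classifications:} 65C05, 65C30, 60H35

\section{Introduction}

Monte Carlo estimates for a stochastic differential equation (SDE) are usually computed from a time-discrete scheme. The bias of the scheme slows their convergence \citep{duffie1995}. The multilevel method of \citet{giles2008} reduces the cost of controlling this bias, and \citet{mcleish2011} and \citet{rhee2015} removed the bias altogether by drawing the discretization level at random. The simplest such construction is the single term estimator; see \citet{vihola2018} for a wider class.

The efficiency of an unbiased estimator is measured by the product of its variance and its expected cost \citep{glynn1992}, and this product depends on the distribution of the level. For the single term estimator, \citet{rhee2015} identified the optimal distribution $p^*$. For the sum estimators, algorithms were given by \citet{rhee2015}, \citet{kahale2019}, \citet{cui2021} and \citet{zheng2023}. All of these take as input moments that must be estimated, and only finitely many levels can be simulated for that purpose.

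\citet{he2026} quantified the resulting loss for the single term estimator. Let $g$ be the work-variance product, and let $\hat p$ be the distribution computed from $N$ samples on each of the levels $0,\dots,m$ and extended geometrically. Their main result, Theorem 4.1, states that
\begin{equation}\label{eq:main}
E\bigl(g(\hat p)-g(p^*)\bigr)\le C_1N^{-1}+C_2\,2^{-m(p-1/2+2\eta)},
\end{equation}
with constants independent of $m$ and $N$. Theirs is the only earlier proof that we know of. It inserts an intermediate distribution $p(m)$, which has exact parameters but a geometric tail, and expands $g$ once around $p^*$ and once around $p(m)$. Since $p(m)$ need not be a stationary point, the second expansion has a linear term. Controlling its mean requires unbiased parameter estimators and seven uniform bounds on second derivatives of $\hat p$, which are derived in two appendices.

In this article, we compare $\hat p$ directly with $p^*$. Completing a square bounds the loss by a weighted chi-square distance, so no linear term arises. The remaining difficulty is that $\hat p$ contains a parameter $\hat c$ defined only implicitly, by $\sum_n\hat p_n=1$, as $p^*$ contains its exact counterpart $c^*$. Subtracting the formulas for the two distributions gives
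\[
p_n^*-\hat p_n=\omega_n(\hat c-c^*-e_n),
\]
where $\omega_n>0$ and the residual $e_n$ does not involve $\hat c$. The left-hand side sums to zero, so $\hat c-c^*$ is a weighted average of the $e_n$. Jensen's inequality and a geometric series then give \eqref{eq:main}.

The model, the assumptions and the theorem are due to \citet{he2026}; our contribution is the proof. Its tools have classical precedents. The chi-square identity is an analogue of the formula for the cost of departing from Neyman allocation in stratified sampling \citep[Chapter 5A]{cochran1977}. Passing from the product of variance and cost to a linear combination of them is the approach of \citet{cui2021} for sum estimators. Writing the root of a monotone equation as a weighted mean is familiar from M-estimation \citep{huber1981}. Everything we need is proved below.

Section 2 fixes the setting. Section 3 gives the identity for the loss, and Section 4 proves \eqref{eq:main}. Section 5 records a consequence for unequal sample sizes, and Section 6 contains closing comments.

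\section{Problem Formulation}

Let $Y\in L^2$ be a functional of the solution to an SDE, and let $(Y_n:n\ge0)$ be approximations converging to $Y$ in $L^2$. With $Y_{-1}=0$, put
\[
\Delta_n=Y_n-Y_{n-1},\qquad \beta_n=E(\Delta_n^2),\qquad \alpha=E(Y),
\]
and let $t_n$ be the cost of sampling $\Delta_n$. The single term estimator is $\Delta_{\mathcal N}/\pi_{\mathcal N}$, where the level $\mathcal N$ is drawn independently from a positive probability mass function $\pi=(\pi_n:n\ge0)$. Its variance, expected cost and work-variance product are
\[
V(\pi)=\sum_{n=0}^\infty\frac{\beta_n}{\pi_n}-\alpha^2,\qquad
T(\pi)=\sum_{n=0}^\infty t_n\pi_n,\qquad g(\pi)=V(\pi)T(\pi).
\]
Given a truncation level $m\ge0$, the parameters $\beta_0,\dots,\beta_m$ and $\alpha$ are estimated with sample size $N$. The next two assumptions are Assumptions 2.1 and 4.1 of \citet{he2026}.

\begin{assumption}\label{as:est}
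We have $\alpha>0$ and $\beta_n>0$ for every $n$. With $\sigma_n^2=\Var(\Delta_n^2)$ and $\sigma_\alpha^2=\Var(Y)$, the estimates are
\[
\hat\beta_n=\beta_n+\frac{\sigma_n}{\sqrt N}\hat\varepsilon_n\quad(0\le n\le m),\qquad
\hat\alpha=\alpha+\frac{\sigma_\alpha}{\sqrt N}\hat\varepsilon_{m+1}.
\]
Here $\hat\varepsilon_n=\max\{-B_N,\min\{\varepsilon_n,B_N\}\}$, the $\varepsilon_n$ are standard normal and possibly dependent, and $B_N>0$ is deterministic, with $B_N/N^q$ tending to a finite positive limit for some $0<q<1/2$.
\end{assumption}

\begin{assumption}\label{as:tail}
There are constants $C_\beta>0$, $p>1/2$ and $\rho>0$ such that
\[
\beta_n=C_\beta2^{-2pn}\bigl(1+O(2^{-\rho n})\bigr),\qquad t_n=2^n.
\]
\end{assumption}

We write
\[
\eta=\min\{\rho,1\},\qquad r=2^{-(p+1/2)},\qquad\text{so that}\quad 2r=2^{-(p-1/2)}<1.
\]
The optimal distribution of \citet{rhee2015} is
\begin{equation}\label{eq:pstar}
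p_n^*=\sqrt{\frac{\beta_n}{\alpha^2+c^*t_n}},\qquad n\ge0,
\end{equation}
where $c^*>0$ is determined by $\sum_np_n^*=1$. When the estimates are positive, the estimated distribution is
\begin{equation}\label{eq:phat}
\hat p_n=\sqrt{\frac{\hat\beta_n}{\hat\alpha^2+\hat ct_n}}\quad(n\le m),\qquad
\hat p_n=r^{\,n-m}\hat p_m\quad(n>m),
\end{equation}
where $\hat c$ is determined by $\sum_n\hat p_n=1$. As $\hat c$ runs over $(-2^{-m}\hat\alpha^2,\infty)$, this sum decreases continuously and strictly from $\infty$ to $0$. Hence $\hat c$ exists and is unique, although it may be negative.

\begin{remark}\label{rem:cstar}
Like \citet{he2026}, we work with $c^*>0$. This is automatic unless every $\Delta_n$ is deterministic. Indeed, if some $\Delta_n$ is not, then $\sum_n\sqrt{\beta_n}>\sum_nE(\Delta_n)=\alpha$. On $[0,\infty)$, the function $c\mapsto\sum_n\sqrt{\beta_n/(\alpha^2+ct_n)}$ then decreases continuously and strictly from a value above $1$ to $0$.
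\end{remark}

Below, $C$ denotes a positive constant that may vary between occurrences. It never depends on $n$, $m$, $N$ or the values of the estimates. We write $u\asymp v$ if $C^{-1}v\le u\le Cv$, and $n\wedge m=\min\{n,m\}$. Sums without limits run over all $n\ge0$.

\section{Error Analysis for an Arbitrary Distribution}

We measure the distance from $\pi$ to $p^*$ by
\[
D(\pi)=\sum_n(\alpha^2+c^*t_n)\frac{(\pi_n-p_n^*)^2}{\pi_n}.
\]
Note that $T^*:=T(p^*)$ is finite, because $t_np_n^*\le\sqrt{\beta_nt_n/c^*}\le C(2r)^n$.

\begin{lemma}\label{lem:loss}
If $\pi$ is a positive probability mass function with $T(\pi)$ and $D(\pi)$ finite, then
\begin{equation}\label{eq:loss}
g(\pi)-g(p^*)=T(\pi)D(\pi)-c^*\bigl(T(\pi)-T^*\bigr)^2\le T(\pi)D(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Expand the square in $D(\pi)$. Since $(\alpha^2+c^*t_n)(p_n^*)^2=\beta_n$ and both distributions sum to one,
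\[
D(\pi)=\sum_n\frac{\beta_n}{\pi_n}+\sum_n(\alpha^2+c^*t_n)(\pi_n-2p_n^*)
=V(\pi)+c^*\bigl(T(\pi)-2T^*\bigr).
\]
The case $\pi=p^*$ gives $V(p^*)=c^*T^*$, so $g(p^*)=c^*(T^*)^2$. Multiplying the display by $T(\pi)$ and subtracting $g(p^*)$ yields \eqref{eq:loss}.
\end{proof}

\section{Error Analysis for the Estimated Distribution}

We first scale out the geometric decay. For every $n\ge0$, with $k=n\wedge m$, let
\begin{align*}
x_n&=r^{-n}p_n^*,& a_n&=2^{-n}\alpha^2,& b_n&=2^{2pn}\beta_n,\\
\hat x_n&=r^{-n}\hat p_n=r^{-k}\hat p_k,& \hat a_n&=2^{-k}\hat\alpha^2,& \hat b_n&=2^{2pk}\hat\beta_k.
\end{align*}
In these variables, \eqref{eq:pstar} and \eqref{eq:phat} have the same form at all levels, including the tail:
\begin{equation}\label{eq:scaled}
\frac{b_n}{x_n^2}=a_n+c^*,\qquad \frac{\hat b_n}{\hat x_n^2}=\hat a_n+\hat c,\qquad n\ge0.
\end{equation}
Estimation and truncation thus form a single perturbation of the pairs $(a_n,b_n)$. We measure it by the residuals
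\[
e_n=\frac{\hat b_n-b_n}{x_n^2}-(\hat a_n-a_n).
\]
Let $\Delta c=\hat c-c^*$, and denote the relative errors of the estimates by
\[
\delta_n=\Bigl|\frac{\hat\beta_n}{\beta_n}-1\Bigr|,\qquad
\delta_\alpha=\Bigl|\frac{\hat\alpha}{\alpha}-1\Bigr|,\qquad
\delta=\max\{\delta_0,\dots,\delta_m,\delta_\alpha\}.
\]
The next two lemmas are deterministic. From Assumption \ref{as:est} they use only the positivity of $\alpha$ and the $\beta_n$.

\begin{lemma}\label{lem:average}
Let Assumption \ref{as:tail} hold and let $\delta\le1/2$. Then $x_n\asymp1$, $\hat b_n\asymp1$, and
\begin{equation}\label{eq:residual}
|e_n|\le C\bigl(\delta_{n\wedge m}+\delta_\alpha+2^{-\eta m}\mathbf 1_{\{n>m\}}\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:average}
p_n^*-\hat p_n=\omega_n(\Delta c-e_n)\qquad\text{and}\qquad
\Delta c=\frac{\sum_n\omega_ne_n}{\sum_n\omega_n},
\end{equation}
where
\[
\omega_n=\frac{r^nx_n^2\hat x_n^2}{\hat b_n(x_n+\hat x_n)}>0.
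\]
\end{lemma}

\begin{proof}
The $b_n$ are positive and converge to $C_\beta>0$, so $b_n\asymp1$. As $\delta\le1/2$, also $\hat b_n\asymp1$. As $c^*\le a_n+c^*\le\alpha^2+c^*$, \eqref{eq:scaled} gives $x_n\asymp1$. With $k=n\wedge m$, Assumption \ref{as:tail} yields
\begin{align*}
|\hat b_n-b_n|&\le b_k\delta_k+|b_k-b_n|\le C\bigl(\delta_k+2^{-\rho m}\mathbf 1_{\{n>m\}}\bigr),\\
|\hat a_n-a_n|&\le|\hat\alpha^2-\alpha^2|+|a_k-a_n|\le C\bigl(\delta_\alpha+2^{-m}\mathbf 1_{\{n>m\}}\bigr),
\end{align*}
which proves \eqref{eq:residual}. Subtracting the two equations in \eqref{eq:scaled}, we find
\[
\Delta c-e_n=\hat b_n\Bigl(\frac1{\hat x_n^2}-\frac1{x_n^2}\Bigr)
=\frac{r^n(x_n-\hat x_n)}{\omega_n}=\frac{p_n^*-\hat p_n}{\omega_n}.
\]
This is the first identity in \eqref{eq:average}. We may sum that identity over $n$, since the $e_n$ are bounded and $\omega_n\le\hat p_nx_n^2/\hat b_n\le C\hat p_n$. Its left-hand side sums to zero, which gives the second identity.
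\end{proof}

\begin{lemma}\label{lem:pathwise}
Under Assumption \ref{as:tail}, there is $\delta_*\in(0,1/2]$, independent of $m$, such that for every $m\ge0$ and all estimates with $\delta\le\delta_*$,
\begin{equation}\label{eq:pathwise}
g(\hat p)-g(p^*)\le C\Bigl(\sum_{n=0}^m(2r)^n\delta_n^2+\delta_\alpha^2+2^{-m(p-1/2+2\eta)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\hat x_n\asymp1$. For $\delta\le1/2$, Lemma \ref{lem:average} says that $\Delta c$ is an average of the $e_n$, so
\[
|\Delta c|\le\sup_n|e_n|\le C(\delta+2^{-\eta m}).
\]
In particular $\hat c\le C$, and therefore $\hat x_n^{-2}=(\hat a_n+\hat c)/\hat b_n\le C$. Now fix $\delta_*\in(0,1/2]$ and $m_*$ such that the display gives $|\Delta c|\le c^*/2$ whenever $\delta\le\delta_*$ and $m\ge m_*$. If $m\ge m_*$, then $\hat x_n^2\le2\hat b_n/c^*\le C$. If $m<m_*$, then $\hat x_n\le r^{-m_*}$, because $\hat p_{n\wedge m}\le1$.

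Thus $\hat x_n\asymp1$, and hence $\hat p_n\asymp\omega_n\asymp r^n$. It follows that $T(\hat p)\le C$. Since $\alpha^2+c^*t_n\asymp2^n$, the first identity in \eqref{eq:average} gives
\begin{equation}\label{eq:D}
D(\hat p)\asymp\sum_n(2r)^n(\Delta c-e_n)^2<\infty.
\end{equation}
Jensen's inequality, applied to the second identity, gives $(\Delta c)^2\le C\sum_nr^ne_n^2$. Therefore, by Lemma \ref{lem:loss},
\[
g(\hat p)-g(p^*)\le C(\Delta c)^2+C\sum_n(2r)^ne_n^2\le C\sum_n(2r)^ne_n^2.
\]
Inserting \eqref{eq:residual} and using $\sum_{n>m}(2r)^n\le C(2r)^m=C2^{-m(p-1/2)}$, we obtain \eqref{eq:pathwise}.
\end{proof}

\begin{theorem}[{\citealp[Theorem 4.1]{he2026}}]\label{thm:main}
Let Assumptions \ref{as:est} and \ref{as:tail} hold, and let $\sup_n\sigma_n/\beta_n<\infty$. There are constants $C_1$, $C_2$ and $N_*$, independent of $m$ and $N$, such that for all $m\ge0$ and $N\ge N_*$,
\[
E\bigl(g(\hat p)-g(p^*)\bigr)\le C_1N^{-1}+C_2\,2^{-m(p-1/2+2\eta)}.
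\]
\end{theorem}

\begin{proof}
Let $L$ bound $\sigma_\alpha/\alpha$ and all $\sigma_n/\beta_n$. Then $\delta\le LB_N/\sqrt N$, and this bound tends to zero. So there is $N_*$, independent of $m$, such that $\delta\le\delta_*$ surely for $N\ge N_*$. Since $|\hat\varepsilon_n|\le|\varepsilon_n|$, each $E(\delta_n^2)$ and $E(\delta_\alpha^2)$ is at most $L^2/N$. Taking expectations in \eqref{eq:pathwise} and using $2r<1$ proves the theorem.
\end{proof}

\begin{remark}
The threshold on $N$ is not a new restriction. \citet{he2026} introduce one, also independent of $m$, in their Lemma 4.2, and it is implicit in their theorem. For small $N$ the estimates can be negative, and then $\hat p$ is undefined. That lemma also contains the bound $\hat p_n\asymp r^n$, which we derived here from \eqref{eq:average}. The use of $\hat p_n\le1$ for $m<m_*$ is taken from their argument.
\end{remark}

\begin{remark}\label{rem:sharp}
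The same identities show that neither rate can be improved in general. By the Cauchy--Schwarz inequality, $(T(\pi)-T^*)^2\le D(\pi)\sum_nt_n^2\pi_n/(\alpha^2+c^*t_n)$. Hence \eqref{eq:loss} and $t_n\ge1$ give
\[
g(\pi)-g(p^*)\ge D(\pi)\sum_n\pi_n\frac{\alpha^2t_n}{\alpha^2+c^*t_n}\ge\frac{\alpha^2}{\alpha^2+c^*}D(\pi)\ge0.
\]
Let $N\ge N_*$. Keeping two consecutive terms in \eqref{eq:D}, we get
\[
g(\hat p)-g(p^*)\ge C^{-1}(2r)^j(e_j-e_{j+1})^2,\qquad j\ge0.
\]

For $j=m$ we have $e_m-e_{m+1}=\hat b_m(x_m^{-2}-x_{m+1}^{-2})$. If $\beta_n=C_\beta2^{-2pn}/(1+2^{-\rho n})$, then $C_\beta x_n^{-2}=(c^*+\alpha^22^{-n})(1+2^{-\rho n})$, so $e_m-e_{m+1}\ge C^{-1}2^{-\eta m}$. The loss is then surely at least $C^{-1}2^{-m(p-1/2+2\eta)}$.

For $j=0$, suppose that $m\ge1$, $\sigma_0>0$ and the $\varepsilon_n$ are independent. Then $e_0-e_1$ is $x_0^{-2}\hat\beta_0$ plus a variable independent of $\hat\beta_0$. The expected loss is therefore at least $C^{-1}\Var(\hat\beta_0)$, which is of order $N^{-1}$.
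\end{remark}

\section{Non-uniform Sample Allocation}

\citet{he2026} study unequal sample sizes for independent estimates, and they name the dependent case as a direction for further work. Lemma \ref{lem:pathwise} gives an upper bound in that case at once, since its right-hand side has no cross terms.

\begin{theorem}\label{thm:alloc}
In the setting of Theorem \ref{thm:main}, let $\hat\beta_0,\dots,\hat\beta_m,\hat\alpha$ have sample sizes $N_0,\dots,N_{m+1}\ge N_*$ and clipping levels $B_{N_0},\dots,B_{N_{m+1}}$, respectively. For any joint distribution of the standard normal variables $\varepsilon_n$,
\[
E\bigl(g(\hat p)-g(p^*)\bigr)\le C\Bigl(\sum_{n=0}^m\frac{2^{-(p-1/2)n}}{N_n}+\frac1{N_{m+1}}+2^{-m(p-1/2+2\eta)}\Bigr),
\]
where $C$ is independent of $m$ and of the sample sizes.
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{thm:main}, we have $\delta\le\delta_*$, $E(\delta_n^2)\le L^2/N_n$ and $E(\delta_\alpha^2)\le L^2/N_{m+1}$. Take expectations in \eqref{eq:pathwise}.
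\end{proof}

\begin{remark}
Fix the cost $\sum_{n=0}^m2^nN_n$ and let the $N_n$ range over the positive reals. By the Cauchy--Schwarz inequality, the sum in Theorem \ref{thm:alloc} is smallest when $N_n\propto2^{-(2p+1)n/4}$. This is the rate that \citet[Theorem 5.2]{he2026} derived for independent estimates.
\end{remark}

\section{Conclusion and Discussions}

The bound of \citet{he2026} follows from the identities \eqref{eq:loss} and \eqref{eq:average}. They also explain the truncation exponent. The levels beyond $m$ carry a total weight of order $2^{-m(p-1/2)}$, and truncation adds $O(2^{-\eta m})$ to each of their residuals, which enter squared.

Randomness appears only in the last step. Neither normality nor unbiasedness is used there, so \eqref{eq:main} holds for any estimates whose relative errors are at most $\delta_*$ and have mean square $O(N^{-1})$, uniformly over the levels.

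We have not rederived the separate bound of \citet{he2026} for $|E(g(\hat p)-g(p(m)))|$, which our route does not need, or their exact leading coefficients for a fixed $m$.

\end{document}
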